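# Stable Clipping: Optimal Outlier Sensitivity for Robust Regression and Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed clipping trains a robust predictor by solving a convex relaxation of a truncated loss. Its guarantee requires a Lipschitz loss and bounded labels or inputs, and asserts only that the training objective stays finite. We give a polynomial-time variant that moves by at most $2\sqrt{k/\gamma}$ when $k$ examples are replaced arbitrarily, where $\gamma$ is the regularization constant. This holds for every nonnegative convex loss, every data set and every dimension. The estimator coincides with ordinary training on data that pass an explicit test, and subject to this property the constant 2 is optimal. We also determine exactly how well a deterministic estimator of bounded sensitivity can approximate the clipped objective. For squared loss and kernel matrices of norm at most $\kappa\gamma$, the threshold ratio is $(1+\sqrt{1+\kappa})/2$. Our method attains every larger ratio. At any smaller ratio a single example can move the estimate by $\Omega(\sqrt{n/\gamma})$, regardless of running time.

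## 1 Introduction

A robust estimator should change little when a few observations are corrupted. Minimizing a convex loss fails this requirement, because one observation can move the solution arbitrarily far. Minimizing a bounded loss is computationally hard, and it has a second defect. When two distant models fit almost equally well, one observation can make the global minimizer jump between them.

Yu, Yang, Xu, White and Schuurmans [18] addressed the computational difficulty with a semidefinite relaxation of the clipped loss. Their main theorem states that the rounded solution has bounded objective value, provided that the loss is Lipschitz and either the labels or the kernel matrix remain bounded. Yu, Aslan and Schuurmans [17] extended the approach to variational M-estimators, proving bounded response and consistency under additional conditions. These results prevent the estimate from diverging, but do not show that it stays near the estimate for the clean data. Later conic relaxations [3, 9] were developed mainly for the strength of their bounds and their empirical performance.

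In this paper we remove the hypotheses of the theorem of [18] and strengthen its conclusion. After a modification of the relaxation, $k$ arbitrary replacements move the parameters by $O(\sqrt{k/\gamma})$ and substantially change the inlier weights of only $O(k)$ other examples. The estimator approximates the clipped objective with a ratio determined by the inliers alone. A topological argument shows that this ratio is the exact threshold for deterministic estimators of bounded sensitivity. Finally, we prove consistency under any $o(n)$ corruptions, addressing a question raised in [18].

Several related guarantees should be distinguished from ours. Robust gradient methods [5, 14] give error bounds when the clean data satisfy distributional conditions, and empirical sensitivity [11] is measured around a random sample. Our bound holds for all pairs of data sets. Uniform stability [2] also covers all pairs, and gives $2Lk/\gamma$ when each example's gradient is bounded by $L$, or is truncated there. However, the data on which our method reproduces ordinary training can have gradients of norm close to $\sqrt\gamma$. Truncation at that level gives $2k/\sqrt\gamma$, which exceeds our bound by a factor $\sqrt k$.

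## 2 Background

A data set $Z$ is a list of $n$ examples $(x_i,y_i)$ with $x_i\in\mathbb R^m$, and its kernel matrix is $K=(x_i^\top x_j)$. Throughout, $\ell(y,\cdot):\mathbb R\to[0,\infty)$ is convex, $\ell_c=\min(1,\ell)$, and $\gamma>0$. For a matrix, $\|\cdot\|$ is the spectral norm. The clipped objective is

$$F_Z(\theta)=\frac\gamma2\|\theta\|^2+\sum_{i=1}^n\ell_c(y_i,x_i^\top\theta),\qquad F_Z^*=\min_\theta F_Z(\theta)\le n. \tag{1}$$

Equivalently, $F_Z(\theta)=\min_{\rho\in[0,1]^n}R(\rho,\theta)$, where

$$R(\rho,\theta)=\frac\gamma2\|\theta\|^2+\sum_i\big(\rho_i\ell(y_i,x_i^\top\theta)+1-\rho_i\big).$$

An *estimator* is a deterministic map $A$ from data sets to parameters. Its *sensitivity* $\mathrm{sens}_k(A)$ is the supremum of $\|A(Z)-A(Z')\|$ over data sets that differ in at most $k$ positions.

**Standard Losses:** Our main upper bounds apply to every loss above. The matching lower bound applies to *standard* losses. By this we mean regression losses $\ell(y,z)=h(z-y)$ with $y\in\mathbb R$, and margin losses $\ell(y,z)=l(yz)$ with $y=\pm1$, $l$ nonincreasing and $l(0)=1$. Examples are the squared, absolute, Huber, hinge, exponential and base-2 logistic losses.

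**Relaxed Clipping:** For unit vectors $v_0,\dots,v_n$, put $p_i=(v_0+v_i)/2$ and $\rho_i=\|p_i\|^2=p_i^\top v_0$. In terms of these vectors, the relaxation [18, (13)] is

$$\min_{v_0,\dots,v_n}\ \sup_\alpha\ \sum_i\big(1-\rho_i-\rho_i\ell^*(y_i,\alpha_i)\big)-\frac1{2\gamma}\Big\|\sum_i\alpha_ix_ip_i^\top\Big\|_F^2, \tag{2}$$

where $\ell^*$ is the Fenchel conjugate. The method takes the optimal weights $\tilde\rho$, as in [18, Lemma 2], and refits $\tilde\theta=\arg\min_\theta R(\tilde\rho,\theta)$.

Theorem 2 of [18] has two parts. The first bounds by $2F_Z^*$ a value computed with $\alpha$ frozen. That value is a lower bound on $R(\tilde\rho,\tilde\theta)$, so it gives no approximation ratio for $\tilde\theta$. The second bounds $R(\tilde\rho,\tilde\theta)$ by an unspecified constant under the hypotheses recalled above. The boundedness hypothesis cannot simply be dropped.

**Proposition 1** *For absolute loss and $\gamma=1$, two outliers can make $\|\tilde\theta\|$ arbitrarily large.*

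Proofs of all statements appear in the supplement.

## 3 A Strongly Convex Relaxation

The failure in Proposition 1 occurs during refitting. We therefore make $\theta$ a variable of the relaxation and read it off directly.

**Reformulation:** Introduce a symmetric matrix $W$ standing for $\theta\theta^\top$ and scalars $u_i$ standing for $\rho_ix_i^\top\theta$. Writing $z_i=x_i^\top\theta$, impose the convex constraints

$$W\succeq\theta\theta^\top,\qquad
\begin{pmatrix}1&\rho_i&z_i\\ \rho_i&\rho_i&u_i\\ z_i&u_i&x_i^\top Wx_i\end{pmatrix}\succeq0\quad(i=1,\dots,n). \tag{3}$$

A closely related lifting for the 0–1 loss appears in [3]. Let $\Sigma=W-\theta\theta^\top$ and $s_i=x_i^\top\Sigma x_i$. By a Schur complement, (3) is equivalent to

$$\Sigma\succeq0,\qquad 0\le\rho_i\le1,\qquad (u_i-\rho_iz_i)^2\le\rho_i(1-\rho_i)s_i. \tag{4}$$

Example $i$ is charged

$$\psi_i=\rho_i\,\ell(y_i,u_i/\rho_i)+1-\rho_i .$$

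If $\rho_i=0$, then (4) forces $u_i=0$ and we set $\psi_i=1$. The first term of $\psi_i$ is a perspective function, so $\psi_i$ is convex in $(\rho_i,u_i)$.

**Relaxation:** Fix $0\le\eta\le\delta<1$. Subject to (3), minimize

$$G_Z=\frac\gamma2\|\theta\|^2+\frac{(1-\delta)\gamma}2\operatorname{tr}\Sigma+\sum_i\big(\psi_i-\eta\rho_i(1-\rho_i)\big). \tag{5}$$

**Proposition 2** *Problem (5) is convex and attains its minimum $G_Z^*\le F_Z^*$. If a minimizer has components $\hat\theta,\hat\rho$, then every feasible point satisfies*

$$G_Z\ge G_Z^*+\frac{\delta\gamma}2\|\theta-\hat\theta\|^2+\eta\|\rho-\hat\rho\|^2. \tag{6}$$

*For $\delta=\eta=0$, problems (2) and (5) have the same value.*

From now on $\delta>0$. Then $\hat\theta$ is unique, and it is our estimator. There is no rounding or refitting. Projecting $\theta$ and $W$ onto the span of the inputs preserves feasibility and does not increase (5). Hence $\hat\theta$ lies in that span, and the method applies to kernels as well.

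**Optimization Procedure:** For squared, absolute and hinge loss, (5) is a semidefinite program. In general, given values and subgradients of $\ell$, the ellipsoid method [10] finds an $\epsilon$-optimal point in polynomially many steps (see the supplement). By (6), its parameter vector is within $\sqrt{2\epsilon/(\delta\gamma)}$ of $\hat\theta$.

## 4 Bounding Outlier Sensitivity Uniformly

The approximation ratio is determined by a scalar problem. For $\kappa>0$ define

$$\ell_\kappa(y,z)=\inf_{0<\rho<1,\ e\in\mathbb R}\ \rho\,\ell(y,z+e)+1-\rho+\frac{\rho}{1-\rho}\,\frac{e^2}{2\kappa}. \tag{7}$$

Taking $e=0$ shows that $\ell_\kappa\le\ell_c$. Minorants of this kind go back to graduated non-convexity [1]; see also [3]. Let $r(\kappa)\in[1,\infty]$ be the least $r\ge1$ such that $\ell_c\le r\ell_\kappa$ everywhere.

**Lemma 1** *If $\ell_c$ is $b$-Lipschitz in $z$, then $r(\kappa)\le1+b\sqrt{\kappa/2}$. For a standard loss such a $b$ exists, and it suffices to test $z=0$ in the definition of $r(\kappa)$. For squared loss $(y-z)^2/2$,*

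$$r(\kappa)=\frac{1+\sqrt{1+\kappa}}2 .$$

*For absolute and hinge loss, $r(\kappa)=8/(8-\kappa)$ if $\kappa\le2$, and $r(\kappa)=2\kappa/(2\sqrt{2\kappa}-1)$ if $\kappa\ge2$.*

**Theorem 1** *The following hold for every nonnegative convex loss and all data.*

*(a) If $Z$ and $Z'$ agree outside a set $J$ of $k$ positions, their solutions satisfy*

$$\frac{\delta\gamma}2\|\hat\theta-\hat\theta'\|^2+\eta\sum_{i\notin J}(\hat\rho_i-\hat\rho_i')^2\le k. \tag{8}$$

*(b) We have $F_Z(\hat\theta)\le2n$. Moreover, for every set $S$ of positions with $\|\sum_{i\in S}x_ix_i^\top\|\le\kappa\gamma$ and $r(\kappa)<\infty$,*

$$F_Z(\hat\theta)\le\frac{r(\kappa)}{1-\delta}\,F_Z^*+n-|S|. \tag{9}$$

*(c) Let $\theta^\circ$ minimize the unclipped objective $R(\mathbf 1,\cdot)$. Let $\ell_i=\ell(y_i,x_i^\top\theta^\circ)$, and let $\alpha_i$ be subgradients of $\ell(y_i,\cdot)$ at $x_i^\top\theta^\circ$ with $\gamma\theta^\circ+\sum_i\alpha_ix_i=0$. If*

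$$\max_i\ell_i<1-\eta\qquad\text{and}\qquad\sum_i\frac{\alpha_i^2\,x_ix_i^\top}{1-\eta-\ell_i}\preceq2(1-\delta)\gamma I, \tag{10}$$

*then $\hat\theta=\theta^\circ$, and this point minimizes $F_Z$ globally.*

Let $\bar\rho_i$ indicate whether $\ell(y_i,x_i^\top\hat\theta)\le1$. Part (b) gives $R(\bar\rho,\hat\theta)\le2n$, which is the conclusion of [18, Theorem 2] with an explicit constant and without its hypotheses. In (9) one may take $S$ to be the inliers, which the algorithm need not know.

Part (a) is the main improvement. An objective bound of order $n$ only confines the estimate to a ball of radius $O(\sqrt{n/\gamma})$. With $\delta=1/2$, (8) gives

$$\mathrm{sens}_k(\hat\theta)\le2\sqrt{k/\gamma}\qquad\text{for all }k\text{ simultaneously}.$$

It also limits the ability of outliers to disguise other outliers or to discredit inliers. With $\delta=\eta=1/2$, at most $8k$ untouched examples have their weight $\hat\rho_i$ changed by $1/2$ or more.

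The proof of (a) adapts the strong convexity argument of [2]. Regularized relaxations have also been used to stabilize graph algorithms [12]. The usual argument needs a gradient bound, which we replace by one observation: $(\rho_i,u_i)=(0,0)$ is feasible for every $(\theta,W)$ and costs exactly 1. After minimizing over $(\rho_i,u_i)$, each example therefore contributes a function of $(\theta,W)$ that is *both convex and bounded*. Such a function would be constant on a vector space, but need not be on the set $W\succeq\theta\theta^\top$.

## 5 The Price of Bounded Sensitivity

We first show that the sensitivity bound is sharp.

**Proposition 3** *Consider squared loss and $1\le k\le n$.*

*(a) If $A$ returns $\theta^\circ$ whenever (10) holds with $\delta=1/2$ and $\eta=0$, then $\mathrm{sens}_k(A)\ge2\sqrt{k/\gamma}$.*

*(b) Let $1\le\beta<1+\kappa$. If $F_Z(A(Z))\le\beta F_Z^*$ whenever $\|K\|\le\kappa\gamma$, then*

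$$\mathrm{sens}_k(A)\ge\sqrt{2/\kappa}\,\Big(1-\sqrt{\beta/(1+\kappa)}\Big)\sqrt{k/\gamma}.$$

One might hope that a tighter relaxation, or exhaustive search, could improve the ratio $r(\kappa)$ while keeping the sensitivity bounded. This is impossible.

**Theorem 2** *Let $\ell$ be a standard loss, $\kappa>0$ and $1\le\beta<r(\kappa)$. There exist $m$, $n_0$ and $c>0$, depending only on $\ell,\kappa,\beta$, such that the following holds for all $n\ge n_0$ and $\gamma>0$. Suppose an estimator satisfies*

$$F_Z(A(Z))\le\beta F_Z^*+cn$$

*for all data sets of size $n$ in $\mathbb R^m$ with $\|K\|\le\kappa\gamma$. Then two such data sets, differing in one example, have*

$$\|A(Z)-A(Z')\|\ge c\sqrt{n/\gamma}.$$

Thus $r(\kappa)$ is an exact threshold. For $\beta>r(\kappa)$, Theorem 1 with $\delta=1-r(\kappa)/\beta$ attains ratio $\beta$ in polynomial time, with sensitivity independent of $n$. For $\beta<r(\kappa)$, one example can have the same order of effect as replacing the entire sample. No complexity assumption is involved.

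The proof constructs a sphere of data sets, each with a cyclic symmetry that every good predictor must break. An estimator of low sensitivity would break the symmetry continuously over the sphere, contradicting a Borsuk–Ulam theorem. Topological sources of instability have been studied in data analysis [7] and in replicable learning [4], and the role of symmetry resembles the symmetry gap of [16]. Sensitivity lower bounds for approximating combinatorial problems were obtained by different methods in [8].

## 6 Consistency

Applying the method to $\ell/\tau$ clips $\ell$ at level $\tau$. Letting this level grow gives consistency for the original risk $\mathcal E(\theta)=\mathbb E\,\ell(y,x^\top\theta)$.

**Theorem 3** *Let $\ell$ be $b$-Lipschitz in $z$. Draw $n$ examples i.i.d., with $x$ in a separable Hilbert space, $\mathbb E\|x\|^2<\infty$ and $\mathcal E(0)<\infty$. Let an adversary who sees the sample replace $k_n$ examples. Compute $\hat\theta$ with loss $\ell/\tau_n$, $\gamma=n\lambda_n/\tau_n$, $\delta=1/2$ and $\eta=0$, where*

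$$\lambda_n\to0,\qquad\lambda_n\tau_n\to\infty,\qquad\frac{(k_n+1)\tau_n}{n\lambda_n}\to0 .$$

*Then $\mathcal E(\hat\theta)\to\inf_\theta\mathcal E(\theta)$ in probability.*

For any $k_n=o(n)$, one may take $\lambda_n=\epsilon_n^{1/4}$ and $\tau_n=\epsilon_n^{-1/2}$ with $\epsilon_n=(k_n+1)/n$. Neither the inputs nor the labels need be bounded.

## 7 Conclusion

A strongly convex form of relaxed clipping has uniformly bounded outlier sensitivity for every convex loss. For standard losses, its approximation ratio approaches the best possible for any deterministic estimator with this property. The guarantees rely on regularization and do not give a regression-equivariant estimator at $\gamma=0$. Our lower bounds do not cover randomized estimators, and the optimal dependence of the sensitivity constant on $\beta$ and $\kappa$ above the threshold remains open. We have not evaluated the method experimentally.

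---

# Supplementary Material

## Proof Details

We begin with Proposition 2, since Proposition 1 uses it. Write $g_i=\psi_i-\eta\rho_i(1-\rho_i)$ for the summands in (5). Since $\rho_i(1-\rho_i)\le\psi_i$,

$$g_i\ge(1-\eta)\psi_i\ge0. \tag{11}$$

### Proof of Proposition 2

Put $Q=\frac{\delta\gamma}2\|\theta\|^2+\eta\|\rho\|^2$. The function

$$G_Z-Q=\frac{(1-\delta)\gamma}2\operatorname{tr}W+\sum_i(\psi_i-\eta\rho_i)$$

is convex. The feasible set is closed, and $G_Z$ is lower semicontinuous on it because $\ell\ge0$. Sublevel sets are bounded, since $G_Z\ge\frac{(1-\delta)\gamma}2\operatorname{tr}W$, $\|\theta\|^2\le\operatorname{tr}W$ and $u_i^2\le x_i^\top Wx_i$. Hence a minimizer $\hat\omega$ exists. The feasible points with $\Sigma=0$, $\rho\in\{0,1\}^n$ and $u_i=\rho_iz_i$ have value $R(\rho,\theta)$, so $G_Z^*\le F_Z^*$.

For feasible $\omega$ and $0<t<1$,

$$G_Z^*\le G_Z\big((1-t)\hat\omega+t\omega\big)\le(1-t)G_Z^*+tG_Z(\omega)-t(1-t)Q(\omega-\hat\omega).$$

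Rearranging, dividing by $t$ and letting $t\to0$ gives (6).

Now let $\delta=\eta=0$. For fixed $v_0,\dots,v_n$, Fenchel duality for finite convex functions [15, §31] shows that the supremum in (2) equals

$$\min_\Theta\ \frac\gamma2\|\Theta\|_F^2+\sum_i\big(\rho_i\ell(y_i,x_i^\top\Theta p_i/\rho_i)+1-\rho_i\big),$$

where terms with $\rho_i=0$ equal 1. Given $\Theta$, set $\theta=\Theta v_0$, $W=\Theta\Theta^\top$ and $u_i=x_i^\top\Theta p_i$. Then $W\succeq\theta\theta^\top$, and the matrix in (3) is the Gram matrix of $v_0,p_i,\Theta^\top x_i$. This gives a feasible point of (5) with the same value.

Conversely, take a feasible point of (5). Let $\Theta=[\theta,\ \Sigma^{1/2},\ 0]\in\mathbb R^{m\times(m+2)}$ and let $v_0$ be the first basis vector. As $w$ ranges over unit vectors orthogonal to $v_0$, the number $x_i^\top\Theta w$ covers $[-\sqrt{s_i},\sqrt{s_i}]$. By (4), we can therefore choose such a $w_i$ for which $p_i=\rho_iv_0+\sqrt{\rho_i(1-\rho_i)}\,w_i$ satisfies $x_i^\top\Theta p_i=u_i$. The vectors $v_i=2p_i-v_0$ have unit norm, and the values again agree. ∎

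**Running Time:** Examples with $x_i=0$ decouple and can be removed. The constraint $\operatorname{tr}W\le T:=1+2n/((1-\delta)\gamma)$ excludes no minimizer and makes the feasible set bounded. For rational input, this set contains a ball of inverse-exponential radius about the point $\theta=0$, $W=I/(2m)$, $\rho_i=1/2$, $u_i=0$, on which $|u_i/\rho_i|\le1$. On that ball,

$$G_Z\le V:=\gamma T/2+n+\sum_i\max_\pm\ell(y_i,\pm1).$$

By convexity, the $\epsilon$-optimal set contains a copy of the ball scaled by $\epsilon/V$. The ellipsoid method therefore needs a number of steps polynomial in the input length and $\log(V/\epsilon)$.

### Proof of Proposition 1

Start with $n$ copies of $(0,0)$, with inputs in $\mathbb R^2$. Replace two of them by $x_\pm=M(1,\pm\epsilon)$ and $y_\pm=\pm M/4$. Take $\theta=0$, $W=\operatorname{diag}(7/16,0)$, $\rho_\pm=7/8$ and $u_\pm=\rho_\pm y_\pm$, with $(\rho_i,u_i)=(1,0)$ elsewhere. This point satisfies (4), and for $\delta=\eta=0$ its value is $7/32+1/4<1/2$.

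The objective of (2) is at least $\sum_i(1-\rho_i)$, by its primal form above. Hence every optimal solution has $\tilde\rho_\pm>1/2$. The vector $\theta^\dagger=(0,1/(4\epsilon))$ fits all examples exactly, so $R(\tilde\rho,\tilde\theta)\le R(\tilde\rho,\theta^\dagger)$ gives

$$M\sum_\pm\big|\tilde\theta_1\pm\epsilon\tilde\theta_2\mp\tfrac14\big|\le\|\theta^\dagger\|^2 .$$

Thus $\tilde\theta\to\theta^\dagger$ as $M\to\infty$, and $\epsilon>0$ is arbitrary. ∎

### Proof of Lemma 1

If $\ell_c$ is $b$-Lipschitz, then

$$\ell_c(y,z)\le\rho\ell_c(y,z)+1-\rho\le\rho\ell(y,z+e)+1-\rho+b\rho|e| .$$

By the AM–GM inequality, $\rho|e|\le\sqrt{\kappa/2}\,\big(1-\rho+\frac\rho{1-\rho}\frac{e^2}{2\kappa}\big)$. This proves the first claim.

A finite nonnegative convex function has bounded slopes on the interval where it is below 1. Indeed, the slopes are bounded above by the slope at the right endpoint if there is one, and by 0 otherwise. The lower bound is symmetric. Hence $b$ exists for standard losses. For regression losses, translating $y$ reduces any $z$ to 0.

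For a margin loss, $\ell_\kappa(y,z)=l_\kappa(yz)$, where $l_\kappa$ is defined from $l$ as in (7). Put $\mu=l_\kappa(0)\le1$. We claim that

$$l_\kappa(z)\ge\mu\min(1,l(z))\quad\text{for all }z, \tag{12}$$

which gives $r(\kappa)=1/\mu$. For $z\le0$ this follows from $l(z+e)\ge l(e)$.

For $z>0$, fix $\rho,e$ and put $z^+=z+e$ and $z^-=z-\rho e/(1-\rho)$. Then $z=\rho z^++(1-\rho)z^-$, and the expression in (7) is $H(\rho)$, where

$$H(t)=t\,l(z^+)+1-t+t(1-t)\frac{(z^+-z^-)^2}{2\kappa}.$$

If $e\le0$, then $H(\rho)\ge l(z)$ by monotonicity. If $z^-\ge0$, the same follows from $l(z^-)\le1$ and convexity. Otherwise $z^-<0<z<z^+$. In this case the function $H(t)-\mu\,l(tz^++(1-t)z^-)$ is concave. It is nonnegative at $t=1$, and also at the $t\in(0,\rho)$ where the argument of $l$ vanishes. It is therefore nonnegative at $t=\rho$, proving (12).

For squared or absolute loss $h$, let $z_0>0$ satisfy $h(z_0)=1$, and define the margin function $l(e)=h((z_0-e)_+)$. Then $h(z)\ge l(z_0-z)$, with equality for $z\ge0$. By (12) and symmetry, $h_\kappa\ge\mu\min(1,h)$. The infimum defining $\mu$ may be restricted to $0\le e\le z_0$, so $h_\kappa(z_0)=\mu$. Again $r(\kappa)=1/\mu$.

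It remains to compute $\mu$. Write $p=1-\rho$. For squared loss, minimizing over $e$ leaves $(1+\kappa p^2)/(1+\kappa p)$. This is least at $p=1/(1+\sqrt{1+\kappa})$, where it equals $2p$.

For absolute and hinge loss, the optimal $e$ is $\min(1,\kappa p)$. This leaves $1-\kappa p(1-p)/2$ for $p\le1/\kappa$, and $p+(1-p)/(2\kappa p)$ for $p\ge1/\kappa$. The minimum is at $p=1/2$ if $\kappa\le2$, and at $p=1/\sqrt{2\kappa}$ if $\kappa\ge2$. Substitution gives the stated values. ∎

### Proof of Theorem 1 (Part a)

Let $\hat\omega,\hat\omega'$ be minimizers for $Z,Z'$, and let $D$ be the left side of (8). Let $H$ be the objective (5) with the summands $i\in J$ omitted. This function is the same for both data sets, and $G_Z^*\ge H(\hat\omega)$ by (11).

Modify $\hat\omega'$ by setting $(\rho_i,u_i)=(0,0)$ for $i\in J$. By (4), the resulting point is feasible for $Z$, and its value is $H(\hat\omega')+k$. So (6) gives

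$$H(\hat\omega')+k\ge H(\hat\omega)+D.$$

Exchanging the data sets gives $H(\hat\omega)+k\ge H(\hat\omega')+D$. Adding the two inequalities yields $D\le k$. ∎

### Proof of Theorem 1 (Part b)

By (11), $\frac\gamma2\|\hat\theta\|^2\le G_Z^*\le n$. Hence $F_Z(\hat\theta)\le2n$.

At any feasible point,

$$\psi_i+\frac{s_i}{2\kappa}\ge\ell_\kappa(y_i,z_i).$$

For $0<\rho_i<1$, this follows by taking $e=u_i/\rho_i-z_i$ in (7), since (4) gives $\rho_ie^2/(1-\rho_i)\le s_i$. For $\rho_i\in\{0,1\}$, it follows from $\psi_i\ge\ell_c(y_i,z_i)$.

The assumption on $S$ gives $\sum_{i\in S}s_i\le\kappa\gamma\operatorname{tr}\Sigma$. Using (11) and $\eta\le\delta$, we obtain

$$G_Z\ge\frac\gamma2\|\theta\|^2+(1-\delta)\sum_{i\in S}\Big(\psi_i+\frac{s_i}{2\kappa}\Big)\ge\frac{1-\delta}{r(\kappa)}\Big(\frac\gamma2\|\theta\|^2+\sum_{i\in S}\ell_c(y_i,z_i)\Big).$$

Each example outside $S$ adds at most 1 to $F_Z(\theta)$. Evaluating at the minimizer and using $G_Z^*\le F_Z^*$ proves (9). For an $\epsilon$-optimal point, the same argument gives (9) with $F_Z^*+\epsilon$ in place of $F_Z^*$. ∎

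### Proof of Theorem 1 (Part c)

Fix a feasible point and define

$$z_i^\circ=x_i^\top\theta^\circ,\qquad \mu_i=1-\eta-\ell_i>0,\qquad e_i=z_i-u_i-(1-\rho_i)z_i^\circ,$$

and $\Gamma=\Sigma+(\theta-\theta^\circ)(\theta-\theta^\circ)^\top$. Apply Cauchy–Schwarz for the matrix in (3) to the vectors $(1,-1,0)$ and $(-z_i^\circ,0,1)$. This gives

$$e_i^2\le(1-\rho_i)\,x_i^\top\Gamma x_i .$$

By the subgradient inequality, followed by completing the square in $\sqrt{1-\rho_i}$,

$$\begin{aligned}
g_i&\ge\rho_i\ell_i+\alpha_i(u_i-\rho_iz_i^\circ)+(1-\eta)(1-\rho_i)\\
&=\ell_i+\alpha_i(z_i-z_i^\circ)+\mu_i(1-\rho_i)-\alpha_ie_i\\
&\ge\ell_i+\alpha_i(z_i-z_i^\circ)-\frac{\alpha_i^2\,x_i^\top\Gamma x_i}{4\mu_i}.
\end{aligned}$$

The linear terms sum to $-\gamma\theta^{\circ\top}(\theta-\theta^\circ)$. By (10), the subtracted terms sum to at most $\frac{(1-\delta)\gamma}2\operatorname{tr}\Gamma$. Substituting into (5) cancels $\operatorname{tr}\Sigma$ and leaves

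$$G_Z\ge F_Z(\theta^\circ)+\frac{\delta\gamma}2\|\theta-\theta^\circ\|^2 .$$

Since $G_Z^*\le F_Z^*\le F_Z(\theta^\circ)$, both claims follow. ∎

### Proof of Proposition 3

Take $m=1$, and let $n-k$ of the examples be $(0,0)$.

(a) Fix $0<a<\sqrt{k/\gamma}$. Let the other $k$ examples be all $(M,Ma)$ in one data set and all $(M,-Ma)$ in the other. Then $\theta^\circ=\pm akM^2/(\gamma+kM^2)$, and $\alpha_ix_i=-\gamma\theta^\circ/k$ on these examples. As $M\to\infty$, we have $\theta^\circ\to\pm a$ and $\ell_i\to0$, and the sum in (10) tends to $\gamma^2a^2/k<\gamma$. So (10) holds for large $M$, and $\mathrm{sens}_k(A)\ge2a$. Now let $a\to\sqrt{k/\gamma}$.

(b) Let the other examples have input $x=\sqrt{\kappa\gamma/k}$. If their labels are 0, then $F_Z^*=0$, which forces $A(Z)=0$. If their labels are $\sqrt2$, then $F_Z^*=k/(1+\kappa)$. In that case $z=xA(Z)$ must satisfy $(z-\sqrt2)^2/2\le\beta/(1+\kappa)$, because the right side is below 1. Solving for $A(Z)$ gives the bound. ∎

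### Proof of Theorem 2

We use the following theorem [6]: *if a nontrivial finite group acts freely on the spheres $S^{d}$ and $S^{d'}$, and there is a continuous equivariant map $S^{d}\to S^{d'}$, then $d\le d'$.*

**Step 1: Normalization.** By Lemma 1, some label $y$ has $\ell_c(y,0)>\beta\ell_\kappa(y,0)$. Let $\phi=\ell_c(y,\cdot)$, with Lipschitz constant $b$. By continuity in (7), we can choose $0<\kappa'<\kappa$, an odd prime $q$, a multiple $\rho\in(0,1)$ of $1/q$, and $e\in\mathbb R$ such that

$$\nu:=\rho\ell(y,e)+1-\rho+\frac\rho{1-\rho}\frac{e^2}{2\kappa'}\qquad\text{satisfies}\qquad\Delta:=\phi(0)-\beta\nu>0 .$$

To a list $\mathbf a=(a_1,\dots,a_n)$ of vectors, associate the data set $Z_{\mathbf a}$ with inputs $\sqrt{\gamma/n}\,a_i$ and all labels equal to $y$. For a distribution $P$ on vectors, write

$$f_P(t)=\tfrac12\|t\|^2+\mathbb E_{a\sim P}\,\phi(a^\top t),\qquad C(P)=\mathbb E_{a\sim P}\,aa^\top .$$

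If $P$ is the empirical distribution of $\mathbf a$, then $F_{Z_{\mathbf a}}(\sqrt{n/\gamma}\,t)=nf_P(t)$ and $\|K\|=\gamma\|C(P)\|$. Define

$$t(\mathbf a)=\sqrt{\gamma/n}\,A(Z_{\mathbf a}),\qquad B=\sqrt{2\beta+2},\qquad \xi=\frac{\Delta}{2\beta+2}.$$

**Step 2: A sphere of symmetric distributions.** Let $\mathbb S$ be the unit sphere of $\mathbb C^q$, and let $\zeta=\exp(2\pi\mathrm i/q)$. For $w\in\mathbb S$ define

$$a(w)=\sqrt{2\kappa'}\,\big(w,\ w^{\otimes2},\ \dots,\ w^{\otimes(q-1)/2}\big),$$

regarded as a real vector. Its dimension is the $m$ of the theorem. For $j,j'\in\mathbb Z_q$,

$$a(\zeta^jw)^\top a(\zeta^{j'}w)=2\kappa'\sum_{p=1}^{(q-1)/2}\cos\frac{2\pi p(j-j')}q=\kappa'\big(q\,1_{j=j'}-1\big).$$

So the matrix $X_w$ with rows $a(\zeta^jw)^\top$ satisfies $X_wX_w^\top=\kappa'q\,\Pi$, where $\Pi$ is the projection onto $\mathbf 1^\perp\subset\mathbb R^q$. Let $P_w$ be the uniform distribution on these rows. Then $P_{\zeta w}=P_w$ and $\|C(P_w)\|=\kappa'$.

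Let $v\in\mathbf 1^\perp$ have $\rho q$ entries equal to $e$ and the rest equal to $-\rho e/(1-\rho)$. The vector $t_w=X_w^\top v/(\kappa'q)$ satisfies $X_wt_w=v$ and $\|t_w\|^2=\rho e^2/((1-\rho)\kappa')$. Therefore

$$f_{P_w}(t_w)\le\nu<1,\qquad\text{and in particular }\|t_w\|\le B. \tag{13}$$

**Step 3: From distributions to data sets.** Choose an $\epsilon$-net $a^{(1)},\dots,a^{(N)}$ of the compact set $a(\mathbb S)$. On that set, let $\chi_k(a)$ be proportional to $(2\epsilon-\|a-a^{(k)}\|)_+$, normalized to sum to 1 over $k$. The weights $\pi_k(w)=\mathbb E_{a\sim P_w}\chi_k(a)$ are continuous in $w$ and invariant under $w\mapsto\zeta w$. They define a distribution on the net that is obtained from $P_w$ by moving mass a distance at most $2\epsilon$.

Partition $[0,1)$ into consecutive intervals of lengths $\pi_1(w),\dots,\pi_N(w)$. Draw independent $U_i$ uniformly from $[(i-1)/n,i/n)$, and set $a_i=a^{(k)}$ when $U_i$ lies in the $k$th interval. Let $\mathcal L(w)$ be the set of lists with positive probability. This construction has three properties.

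1. The probability of each list is continuous in $w$ and invariant under $w\mapsto\zeta w$.
2. The set $\mathcal L(w)$ is a product set with at most $N$ nonconstant coordinates. Any two of its members are therefore joined within $\mathcal L(w)$ by at most $N$ single replacements.
3. In every list of $\mathcal L(w)$, the number of copies of $a^{(k)}$ is within 2 of $n\pi_k(w)$.

Choose $\epsilon$ small, which fixes $N$, and then choose $n_0$ large. By property 3 and the continuity of $\phi$, we can ensure the following for all $n\ge n_0$, all $w$, and the empirical distribution $P$ of every list in $\mathcal L(w)$:

$$\|C(P)\|\le\kappa,\qquad\sup_{\|t\|\le B}|f_P(t)-f_{P_w}(t)|\le\xi . \tag{14}$$

Set $c=\Delta/(3+3bN\sqrt{\kappa q})<1$. None of these choices depends on $n$, $\gamma$ or $A$.

By (14), the hypothesis on $A$ applies to every $\mathbf a\in\mathcal L(w)$. It gives $f_P(t(\mathbf a))\le\beta\min f_P+c\le\beta+1$, so $\|t(\mathbf a)\|\le B$. Using (13) and (14),

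$$f_{P_w}(t(\mathbf a))\le\beta(\nu+\xi)+c+\xi=\phi(0)-\Delta/2+c. \tag{15}$$

**Step 4: The symmetry cannot always be broken.** Let $T(w)$ be the expectation of $t(\mathbf a)$ over the random list. By property 1, $T$ is continuous and $T(\zeta w)=T(w)$. Hence

$$\Phi(w)=X_wT(w)\in\mathbf 1^\perp$$

is continuous and satisfies $\Phi(\zeta w)_j=\Phi(w)_{j+1}$.

The group $\mathbb Z_q$ acts freely on $\mathbb S=S^{2q-1}$ by multiplication. It also acts freely on the unit sphere $S^{q-2}$ of $\mathbf 1^\perp$ by cyclic shifts: since $q$ is prime, only constant vectors are fixed by a nontrivial shift. If $\Phi$ had no zero, $\Phi/\|\Phi\|$ would contradict the theorem quoted above. So we can fix $w$ with $X_wT(w)=0$.

Suppose that every single replacement within $\mathcal L(w)$ moves $A$ by less than $c\sqrt{n/\gamma}$. By property 2, every $\mathbf a\in\mathcal L(w)$ has $\|t(\mathbf a)-T(w)\|\le Nc$. The rows of $X_w$ are orthogonal to $T(w)$ and have norm at most $\sqrt{\kappa q}$. Consequently

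$$f_{P_w}(t(\mathbf a))\ge\phi(0)-bNc\sqrt{\kappa q}.$$

Together with (15), this gives $\Delta/2\le c(1+bN\sqrt{\kappa q})=\Delta/3$, a contradiction. ∎

### Proof of Theorem 3

Drop the subscript $n$, and put $\sigma^2=\mathbb E\|x\|^2$. The assumptions imply $\tau\to\infty$, $\tau/n\to0$ and $n\lambda\to\infty$. By Theorem 1(a), the corruption moves $\hat\theta$ by at most $2\sqrt{k\tau/(n\lambda)}\to0$. Since $\mathcal E$ is $b\sigma$-Lipschitz, we may assume that the sample is clean.

Write $\bar\ell=\min(\ell,\tau/2)$. By (4) and the Lipschitz property,

$$\tau\psi_i\ge\rho_i\ell(y_i,z_i)-b\sqrt{(1-\rho_i)s_i}+\tau(1-\rho_i)\ge\bar\ell(y_i,z_i)-\frac{b^2s_i}{2\tau}.$$

Let $\hat\sigma^2=\frac1n\sum_i\|x_i\|^2$, so that $\frac1n\sum_is_i\le\hat\sigma^2\operatorname{tr}\Sigma$. With probability tending to 1 we have $\lambda\tau\ge2b^2\hat\sigma^2$. On this event, the term $\frac\lambda4\operatorname{tr}\Sigma$ in $\frac\tau nG_Z$ absorbs the subtracted terms. Since $G_Z^*\le F_Z^*$, it follows that for every $\theta$,

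$$\frac\lambda2\|\hat\theta\|^2+\frac1n\sum_i\bar\ell(y_i,x_i^\top\hat\theta)\le\frac\lambda2\|\theta\|^2+\frac1n\sum_i\ell(y_i,x_i^\top\theta). \tag{16}$$

Taking $\theta=0$ shows that $\|\hat\theta\|^2\le B^2:=2(\mathcal E(0)+1)/\lambda$ with probability tending to 1.

For $b$-Lipschitz functions of $x^\top\theta$ that vanish at 0, symmetrization and contraction [13, Theorem 4.12] bound the expected uniform deviation over $\|\theta\|\le B$ by $4b\sigma B/\sqrt n$. Apply this to $\bar\ell(y,\cdot)-\bar\ell(y,0)$. Since $\operatorname{Var}\bar\ell(y,0)\le\tau\mathcal E(0)$, we get

$$\mathbb E\sup_{\|\theta\|\le B}\Big|\frac1n\sum_i\bar\ell(y_i,x_i^\top\theta)-\mathbb E\,\bar\ell(y,x^\top\theta)\Big|\le\frac{4b\sigma B}{\sqrt n}+\sqrt{\frac{\tau\mathcal E(0)}n}\to0 .$$

Next use $\ell(y,z)\le\ell(y,0)+b|z|$ and $(t-\tau/4)_+\le t^2/\tau$. Uniformly over $\|\theta\|\le B$,

$$\mathcal E(\theta)-\mathbb E\,\bar\ell(y,x^\top\theta)\le\mathbb E\big(\ell(y,0)-\tau/4\big)_++\frac{b^2\sigma^2B^2}\tau\to0 .$$

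Combining these two bounds with (16) and the law of large numbers gives $\mathcal E(\hat\theta)\le\mathcal E(\theta)+o_P(1)$ for each fixed $\theta$. Choosing $\theta$ with risk arbitrarily close to the infimum completes the proof. ∎
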